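# A Short Analysis of Learning-augmented Two-level Ski Rental

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-level ski-rental problem, demands for several items arrive online and are served by renting, by buying one item, or by buying all items as a combo. Zhang, Liu, Choi, and Ji (2024) proved that their learning-augmented algorithm LADTSR, with trust parameter $\theta$ and prediction error $\eta$, has competitive ratio at most
$$\min\Big\{1+\theta+\theta^2+\frac{1+2\theta}{1-\theta}\cdot\frac{\eta}{\mathit{OPT}},\ 1+\theta^{-1}+\theta^{-3}\Big\}.$$
We give a self-contained proof of about one page, in which both bounds come from one weighted sum of truncated demands. The same proof lowers the error coefficient to $(1+\theta)^2$ and allows each item its own price. Finally, we show that the resulting constants are tight for this algorithm.

## 1 Introduction

A customer who does not know how long a service will be needed must choose between paying per use and paying once. The *ski-rental* problem models this choice for one service. When a vendor also sells several services as a discounted bundle, the choices become coupled. This gives the *two-level ski-rental* problem of Wu, Bao, and Yuan (2021).

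Zhang et al. (2024) designed a threshold algorithm for this problem, RDTSR, and a variant, LADTSR, whose thresholds depend on predicted demands. Their main theorem says that LADTSR does well when the prediction is accurate (*consistency*) and has a bounded competitive ratio for every prediction (*robustness*).

Their proof, the only one we know of, treats the two properties separately. Consistency takes eight subcases. Robustness requires bounding the number of single purchases, reducing every input to a four-parameter "standard total demand", and optimizing a continuous relaxation. Both parts also invoke the single-item theorem of Purohit, Svitkina, and Kumar (2018).

This paper makes three contributions.

*First*, we prove the main theorem from one weighted sum (Theorem 4.1). Consistency needs a case for each value of the combo threshold, and robustness is two inequalities. We use no normal form, no optimization, and no outside result. The complete proof consists of Appendices A, C, D, and E. Appendix B recovers the guarantee for RDTSR as well.

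*Second*, the short proof gives a stronger statement. The error coefficient stays bounded as $\theta\to1$, and the items may have different prices, a case that Zhang et al. leave unanalyzed.

*Finally*, we give instances that match all three constants in the theorem.

**Related Work.** The optimal deterministic and randomized ratios for ski rental, $2$ and $e/(e-1)$, are due to Karlin et al. (1988, 1994). Wu, Bao, and Yuan (2021) gave deterministic and randomized algorithms for two levels, and the reduction to standard demands follows their analysis. We instead charge each purchase to the demand that triggered it. This is a standard device in online primal-dual analysis (Buchbinder and Naor 2009); Coester and Turoczy (2026) give a recent example for parking permits.

Consistency and robustness were introduced by Lykouris and Vassilvitskii (2018). The single-item thresholds of LADTSR come from Purohit, Svitkina, and Kumar (2018). Like Bamas, Maggiori, and Svensson (2020), we prove consistency by comparing with the cost of following the prediction. Later work treats combinatorial ski rental with randomization (Li et al. 2025) and laminar set cover with dual predictions (Coester, Tudose, and Turoczy 2026), using different algorithms.

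All algorithms below are those of Zhang et al. (2024), and Theorem 3.1, Lemma 4.1, and Theorem 4.1 are numbered like their counterparts there. The formula for the offline optimum, the bookkeeping behind Lemma A.1, and the calculation in Case 1 of Appendix D also appear in that paper in some form. The new steps are the weighted sum of Lemma A.2 and its use in Appendices D and E.

## 2 System Model and Problem Formulation

**System Model.** There are $K$ items and an unknown number $T$ of time slots. In slot $t$, an integer amount $a(t)\ge0$ of one item $k$ is demanded. Unless an earlier purchase covers this demand, the user takes one of three actions.

1. **Rent:** pay $a(t)$ to serve this demand only.
2. **Single purchase:** pay $C_k$ to cover item $k$ from slot $t$ on.
3. **Combo purchase:** pay $C_c$ to cover every item from slot $t$ on.

All prices are integers greater than $1$. The model of Zhang et al. is the case $C_1=\dots=C_K=C_s$ with $C_s<C_c<KC_s$.

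**Problem Formulation.** The goal is to minimize the total payment. Let $z_k(t)$ be the total demand for item $k$ in slots $1,\dots,t$. Write $z_k=z_k(T)$ and $z=(z_1,\dots,z_K)$, and put $S(x)=\sum_k\min\{x_k,C_k\}$. The optimal offline cost is
$$\mathit{OPT}=\min\{C_c,\ S(z)\}.\tag{1}$$
Indeed, a solution with the combo pays at least $C_c$, and one without it pays at least $\min\{z_k,C_k\}$ for each item $k$. Making the relevant purchases at the first opportunity attains the minimum.

**Competitive Ratio.** We write $\mathit{ALG}$ for the cost of the online algorithm under discussion. Its competitive ratio (CR) is at most $c$ if $\mathit{ALG}\le c\cdot\mathit{OPT}$ on every demand sequence.

## 3 Robust Online Algorithm

We first recall the threshold rule on which both algorithms are built.

**Indicative Cost and Purchase Threshold.** Fix positive real thresholds $\lambda_1,\dots,\lambda_K$ and $\lambda_c$. The *overall indicative cost* is the nondecreasing function
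$$\psi_c(t)=\sum_k\min\{z_k(t),\lambda_k\}.$$

**Algorithm Description.**

> **Algorithm 1 (threshold rule).** When an uncovered demand for item $k$ arrives in slot $t$:
> 1. if $\psi_c(t)\ge\lambda_c$, buy the combo;
> 2. otherwise, if $z_k(t)\ge\lambda_k$, buy item $k$;
> 3. otherwise, rent.

Zhang et al. stop counting an item's demand once the item is covered. Before the combo purchase, this happens only after the count has reached $\lambda_k$, so the two descriptions make identical decisions. RDTSR is Algorithm 1 with $\lambda_k=C_k$ and $\lambda_c=C_c$.

**Competitive Analysis.**

**Theorem 3.1.** *With $C_s=\max_kC_k$, the CR of RDTSR is at most*
$$3-\frac1{C_s}-\frac1{C_c}\Big(2-\frac1{C_s}\Big).$$

*Proof sketch.* Until the combo is bought, the algorithm spends at most $2-1/C_s$ per unit of $\psi_c$, and $\psi_c\le C_c-1$. Appendix B has the full proof. ∎

## 4 Learning-augmented Online Algorithm

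### 4.1 Machine Learning Predictions

Before the first slot, the algorithm receives a nonnegative vector $y$ that predicts $z$. Its error is $\eta=\sum_k|y_k-z_k|$. An algorithm is *$\alpha$-consistent* if $\mathit{ALG}\le\alpha\cdot\mathit{OPT}$ whenever $\eta=0$. It is *$\beta$-robust* if $\mathit{ALG}\le\beta\cdot\mathit{OPT}$ for every $y$. Let
$$H=\{k:y_k\ge C_k\}$$
be the set of items predicted to be worth buying.

### 4.2 A Benchmark: Follow the Prediction

*Follow the Prediction* (FTP) commits in advance to the purchases that would be optimal for demand $y$, and rents everything else. Its cost on the true demand is
$$F=\begin{cases}C_c,&S(y)\ge C_c,\\[2pt] \sum_{k\in H}C_k+\sum_{k\notin H}z_k,&S(y)<C_c.\end{cases}$$

**Lemma 4.1.** $F\le\mathit{OPT}+\eta$.

*Proof sketch.* Moving the demand from $y$ to $z$ changes the cost difference between any two fixed plans by at most $\eta$. Appendix C has the full proof. ∎

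### 4.3 Design of Learning-augmented Algorithm

LADTSR lowers the thresholds of the purchases that the prediction recommends and raises the others. A parameter $\theta\in(0,1]$ controls how far they move.

> **Algorithm 2 (LADTSR).** Run Algorithm 1 with
> $$\lambda_k=\begin{cases}\theta C_k,&k\in H,\\ C_k/\theta,&k\notin H,\end{cases}\qquad \lambda_c=\begin{cases}\theta^2C_c,&S(y)\ge C_c,\\ C_c/\theta,&S(y)<C_c.\end{cases}$$

### 4.4 Analysis of Learning-augmented Algorithm

**Theorem 4.1.** *For every $\theta\in(0,1]$, every prediction, and every demand sequence, LADTSR satisfies*
$$\mathit{ALG}\le(1+\theta+\theta^2)\,\mathit{OPT}+(1+\theta)^2\eta\tag{2}$$
*and*
$$\mathit{ALG}\le(1+\theta^{-1}+\theta^{-3})\,\mathit{OPT}.\tag{3}$$
*In particular, it is $(1+\theta+\theta^2)$-consistent and $(1+\theta^{-1}+\theta^{-3})$-robust.*

*Proof sketch.* In the sum $\psi_c(T)$, multiply the terms outside $H$ by $\theta$, and call the result $V$. Rent and single purchases together cost at most $(1+\theta^{-1})\min\{V,\lambda_c\}$, and the combo is bought only if $V\ge\theta\lambda_c$.

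Comparing term by term gives $V\le\theta F$ whenever FTP skips the combo, which leads to (2). It also gives $V\le S(z)$, which leads to (3). Appendices A, D, and E have the full proof. ∎

**Remark 4.1.** For $\theta\in(0,1)$ we have $(1+\theta)^2(1-\theta)=(1+\theta)(1-\theta^2)<1+2\theta$. Hence $(1+\theta)^2<\frac{1+2\theta}{1-\theta}$, and dividing (2) and (3) by $\mathit{OPT}$ gives the whole of Theorem 4.1 of Zhang et al.

## 5 Tight Instances

This section shows that the short proof loses nothing. It is not needed for Theorem 4.1.

**Setup.** Fix $\theta\in(0,1)$. Take $K=2n$, $C_k=n$ for all $k$, and $C_c=n^2$, with $n\to\infty$. Demands arrive one unit at a time, item after item. Consider three instances, in which all unspecified coordinates are zero.

- **I:** $y_k=z_k=n$ for all $k$.
- **II:** $y_k=n-1$ and $z_k=\lceil n/\theta\rceil$ for $k\le n$.
- **III:** $y_k=n$ for $k>n$, and $z_k=\lceil n/\theta\rceil$ for $k\le\lceil\theta^3n\rceil$.

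**Results.** In each instance, the demanded items share one threshold $\lambda$ and each receives at least $\lambda$ units. There are at least $m=\lceil\lambda_c/\lambda\rceil$ such items. Since $(m-1)\lambda<\lambda_c\le m\lambda$, LADTSR buys each of the first $m-1$ items after renting $\lceil\lambda\rceil-1$ units of it. It then buys the combo while serving item $m$. Thus
$$\mathit{ALG}=(1+n/\lambda)\lambda_c+n^2+O(n).$$
The last two columns below are limits as $n\to\infty$.

| Instance | $\lambda$ | $\lambda_c$ | $\mathit{ALG}/n^2$ | $\mathit{OPT}/n^2$ |
|---|---|---|---|---|
| I | $\theta n$ | $\theta^2n^2$ | $1+\theta+\theta^2$ | $1$ |
| II | $n/\theta$ | $n^2/\theta$ | $2+\theta^{-1}$ | $1$ |
| III | $n/\theta$ | $\theta^2n^2$ | $1+\theta^2+\theta^3$ | $\theta^3$ |

Instance I has $\eta=0$ and matches the consistency bound. Instance III matches the robustness bound. In Instance II we have $\eta/n^2\to\theta^{-1}-1>0$, and
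$$2+\theta^{-1}=(1+\theta+\theta^2)+(1+\theta)^2(\theta^{-1}-1).$$
So none of the three coefficients in (2) and (3) can be replaced by a smaller function of $\theta$ while the others stay fixed.

## 6 Conclusion

Both guarantees of LADTSR follow from one reweighting of the counter that the algorithm already maintains. The argument handles item-specific prices and gives tight constants. The tightness concerns LADTSR only, and we do not determine the best trade-off between consistency and robustness over all algorithms.

## Appendix A: Preliminary Results

Consider a run of Algorithm 1. Let $A_k$ be the amount spent on renting item $k$ and on its single purchase, and let $A=\sum_kA_k$. Then $\mathit{ALG}=A+B$, where $B=C_c$ if the combo is bought and $B=0$ otherwise.

Let $\tau\ge0$ be the slot just before the combo purchase, or $\tau=T$ if there is none. Put $u_k=\min\{z_k(\tau),\lambda_k\}$.

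**Lemma A.1.** *We have $A_k\le(1+C_k/\lambda_k)\,u_k$ for every $k$, and $\sum_ku_k<\lambda_c$.*

*Proof.* All of $A_k$ is paid by slot $\tau$. Up to that slot, item $k$ is rented while $z_k(t)<\lambda_k$ and is bought as soon as $z_k(t)\ge\lambda_k$. If it is not bought, then $A_k=u_k$. If it is bought, then $u_k=\lambda_k$ and $A_k<\lambda_k+C_k$. This proves the first claim.

Next, $\psi_c(0)=0<\lambda_c$. A demand for an item already bought leaves $\psi_c$ unchanged, and every other demand up to slot $\tau$ fails the test $\psi_c(t)\ge\lambda_c$. Hence $\sum_ku_k=\psi_c(\tau)<\lambda_c$. ∎

For LADTSR, set $w_k=1$ for $k\in H$ and $w_k=\theta$ for $k\notin H$. Define
$$V=\sum_kw_k\min\{z_k,\lambda_k\}=\sum_{k\in H}\min\{z_k,\theta C_k\}+\sum_{k\notin H}\min\{\theta z_k,C_k\}.\tag{4}$$

**Lemma A.2.** *LADTSR satisfies $A\le(1+\theta^{-1})\min\{V,\lambda_c\}$. If it buys the combo, then $V\ge\theta\lambda_c$.*

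*Proof.* The weights are chosen so that $1+C_k/\lambda_k=(1+\theta^{-1})w_k$ for every $k$. By Lemma A.1,
$$A\le(1+\theta^{-1})\sum_kw_ku_k.$$
The sum is at most $V$ because $z_k(\tau)\le z_k$. It is at most $\lambda_c$ because $w_k\le1$ and $\sum_ku_k<\lambda_c$.

If the combo is bought, then $\psi_c(T)\ge\lambda_c$. Since $w_k\ge\theta$, we get $V\ge\theta\psi_c(T)\ge\theta\lambda_c$. ∎

## Appendix B: Proof of Theorem 3.1

Here $\lambda_k=C_k$ and $\lambda_c=C_c$. Let $\rho=2-1/C_s$. By integrality, the strict inequalities in the proof of Lemma A.1 give $\sum_ku_k\le C_c-1$, and $A_k\le2C_k-1\le\rho u_k$ for each item bought singly. Every other item has $A_k=u_k$. Since also $\sum_ku_k\le S(z)$,
$$A\le\rho\min\{S(z),\,C_c-1\}.$$

If the combo is bought, then $S(z)=\psi_c(T)\ge C_c$. So $\mathit{OPT}=C_c$ and $\mathit{ALG}\le(1+\rho-\rho/C_c)\,\mathit{OPT}$, which is the stated bound. Otherwise $\mathit{ALG}\le\rho\cdot\mathit{OPT}$, which suffices because $\rho<2\le C_c$. ∎

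## Appendix C: Proof of Lemma 4.1

A *plan* either buys the combo, or buys a fixed set of items and rents the rest. Its cost is an affine function of the total demand vector, with every slope equal to $0$ or $1$.

Let $P$ be the cost function of FTP's plan, which is cheapest at $y$. Let $Q$ be the cost function of a plan that is cheapest at $z$. All slopes of $P-Q$ lie in $[-1,1]$, so
$$F-\mathit{OPT}=P(z)-Q(z)\le P(y)-Q(y)+\eta\le\eta.\qquad∎$$

## Appendix D: Proof of Consistency

By Lemma 4.1, inequality (2) follows from
$$\mathit{ALG}\le(1+\theta+\theta^2)F+\theta\eta.\tag{5}$$

**Case 1: $S(y)\ge C_c$.** Here $F=C_c$ and $\lambda_c=\theta^2F$. Lemma A.2 gives $A\le(\theta+\theta^2)F$. Adding $B\le F$ proves (5).

**Case 2: $S(y)<C_c$.** Here $\lambda_c=C_c/\theta$, and (4) gives
$$V\le\sum_{k\in H}\theta C_k+\sum_{k\notin H}\theta z_k=\theta F.$$
By Lemma A.2, $A\le(1+\theta)F$, which proves (5) if the combo is not bought.

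If it is bought, the same lemma gives $C_c=\theta\lambda_c\le V\le\theta F$. We apply this inequality twice, using $F\le\mathit{OPT}+\eta\le C_c+\eta$ in between:
$$B=C_c\le\theta F\le\theta(C_c+\eta)\le\theta^2F+\theta\eta.$$
Adding the bounds on $A$ and $B$ proves (5). ∎

## Appendix E: Proof of Robustness

For every prediction, $\theta^2C_c\le\lambda_c\le C_c/\theta$. By Lemma A.2, buying the combo forces $V\ge\theta^3C_c$, so $B\le\theta^{-3}V$ always holds. Also $V\le S(z)$, term by term in (4). The two bounds on $A$ in Lemma A.2 now give
$$\mathit{ALG}\le(1+\theta^{-1})V+\theta^{-3}V\le(1+\theta^{-1}+\theta^{-3})\,S(z),$$
$$\mathit{ALG}\le(1+\theta^{-1})\lambda_c+C_c\le(1+\theta^{-1}+\theta^{-2})\,C_c.$$
By (1), $\mathit{OPT}$ equals $S(z)$ or $C_c$. Since $\theta^{-2}\le\theta^{-3}$, inequality (3) follows. ∎
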